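# Exact PCA with k Outliers in Large Fixed Dimension Is Equivalent to k-Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier robust PCA asks for the $k$ columns of an $m\times n$ matrix whose removal leaves the smallest rank-$r$ approximation error. Exhaustive search examines about $n^k$ subsets, and A\* search has been observed to be much faster. We characterize when a polynomial saving is possible in the worst case. Fix any $k\ge2$, and consider exact solutions for matrices with a constant number of rows and integer entries of $O(\log n)$ bits. We prove, with no complexity assumption, that the supremum of the optimal running-time exponents over these constants equals the corresponding supremum for $k$-Orthogonal Vectors in dimension $O(\log n)$. Exhaustive search therefore has the best exponent valid for all fixed dimensions if and only if the $k$-Orthogonal Vectors hypothesis holds. The main step is a universality theorem: the entries of any low rank integer tensor of order $k$ occur, up to an affine map and a small error, as the PCA errors of $k$-subsets.

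## 1. Introduction

Principal component analysis (PCA) fits an $r$-dimensional subspace to the columns $x_1,\dots,x_n$ of a data matrix $X$. A few columns can move this subspace far from the rest of the data. One remedy is to discard the $k$ columns whose removal improves the fit the most.

Shah, He, Maung and Schweitzer [1] find these columns exactly by A\* search over column subsets, guided by eigenvalue bounds. They prove that the output is optimal, and their experiments show large savings over exhaustive search. This leaves open whether their algorithm, or any other, can guarantee such savings. For example, can five outliers be found in time $O(n^{4.9})$ in every fixed dimension?

We show that this question is equivalent to a basic open question about Boolean vectors. In *$k$-Orthogonal Vectors* ($k$-OV) we are given $k$ lists of $n$ Boolean vectors. We must decide whether one vector can be chosen from each list so that no coordinate equals 1 in all of them. We give reductions in both directions, each losing an arbitrarily small amount in the exponent.

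Both directions matter. In late 2026 the APSP, 3SUM, weighted clique and hyperclique hypotheses were refuted [2, 3], and refutations of the Exponential Time Hypothesis (ETH) and its strong form (SETH) were announced; see the accounts in [4, 5]. We know of no refutation of the $k$-OV hypothesis, but our theorem does not depend on its fate. If it holds, the exponent $k$ is optimal for robust PCA. If it fails, we obtain a faster exact algorithm in every fixed dimension and for every rank.

Section 2 states the result and reviews earlier work. Section 3 collects the tools, and Section 4 outlines the argument. Section 5 proves the universality theorem, and Section 6 derives the equivalence.

## 2. The Problem Being Addressed

For a set $Q$ of column indices, let $X_P$ consist of the remaining columns, and put
$$e(Q)=\min_{\operatorname{rank}A\le r}\|X_P-A\|_F^2 .$$
With $B=XX^T$, this is the sum of all but the $r$ largest eigenvalues of
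$$B_Q=B-\sum_{i\in Q}x_ix_i^T .$$
Given $X$ and $r$, the task is to find a set $Q$ of size $k$ that minimizes $e(Q)$. Throughout, $k\ge2$ is fixed, and implied constants may depend on it. Logarithms are to base 2.

The *exponent* of a problem is the infimum of the $\alpha\ge1$ for which it has a deterministic $O(n^\alpha)$ time algorithm. We define two numbers in $[1,k]$.

- $\alpha_{\rm PCA}(k)$ is the supremum, over constants $m$ and $C$, of the exponent of the task above for integer $m\times n$ matrices with entries bounded by $n^C$ in absolute value.
- $\alpha_{\rm OV}(k)$ is the supremum, over constants $C$, of the exponent of $k$-OV in dimension at most $C\log n$.

The *$k$-OV hypothesis* is the statement $\alpha_{\rm OV}(k)=k$.

**Theorem 1 (The Equivalence Theorem).** *For every $k\ge2$,*
$$\alpha_{\rm PCA}(k)=\alpha_{\rm OV}(k).$$

Thus, under the $k$-OV hypothesis, for each $\delta>0$ there is a fixed dimension in which the optimal outliers cannot be found in time $O(n^{k-\delta})$, even for entries of $O(\log n)$ bits.

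### 2.1. Previous approaches

Simonov, Fomin, Golovach and Panolan [6] solve the problem exactly in time $n^{O(m^2)}$, and exclude time $f(m)n^{o(m)}$ under ETH. These bounds concern the dimension. They do not determine the exponent for a given $k$ when $m$ is large. Approximation algorithms, and algorithms under assumptions on the data, appear in [7–9]. Hardness of the zero-error case is studied in [10]. To our knowledge, no earlier work gives a tight exponent for every $k$, or an equivalence.

The closest lower bound for a related subset problem is that of Gupte and Vaikuntanathan [11]. They exclude time $n^{(1-\epsilon)k}$ for sparse regression, using the weighted clique hypothesis for least squares and SETH for certain other norms.

Our arithmetic steps build on work on Orthogonal Vectors with two lists. Williams [12] and Chen [13] used Chinese remaindering to reduce it to integer problems of very low dimension. Saha, Xu and Ye [14] reached arbitrarily slowly growing dimension by using number fields with many small primes. Claim 7 below is a $k$-list version of their reduction, and the idea of using such fields is theirs. The scheme of guessing a few bits and checking the rest by orthogonality, used in Section 6.2, follows Chen and Williams [15].

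## 3. The Main Tools

### 3.1. Eigenvalues after removing columns

The algorithm of [1] updates eigenvalues through the secular equation [16]. We need a perturbative form of this update.

**Claim 1.** *Let $T=\operatorname{diag}(0,\dots,r-1)$, and let $N$ be diagonal with entries at least 1. Let $U$ and $Y$ have $k$ columns and spectral norm at most $W$, where $W\ge1$. Write $u^{(c)}\in\mathbb R^k$ for row $c$ of $U$, $0\le c<r$, and define*
$$K_c=I+Y^T(cI+N)^{-1}Y,\qquad \Phi_c=u^{(c)T}K_c^{-1}u^{(c)}\ge0 .$$
*If $0<\eta\le 1/(8W^2)$, then the $r$ largest eigenvalues of*
$$\begin{pmatrix}T&0\\0&-N\end{pmatrix}-\begin{pmatrix}\eta U\\Y\end{pmatrix}\begin{pmatrix}\eta U\\Y\end{pmatrix}^T$$
*are $c-\eta^2\Phi_c+O(\eta^3W^6)$ for $0\le c<r$, with an absolute implied constant.*

**Proof.** The matrix equals $T\oplus(-N-YY^T)$ plus a perturbation of norm at most $2\eta W^2\le1/4$. The $r$ largest unperturbed eigenvalues are $0,\dots,r-1$. Each is simple and at distance at least 1 from the rest of the spectrum. With $u=u^{(c)}$, the second order perturbation formula [17, Ch. II] gives
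$$c-\eta^2u^Tu+\eta^2u^TY^T(cI+N+YY^T)^{-1}Yu+O(\eta^3W^6).$$
The second order terms coming from the other eigenvalues of $T$ total $O(\eta^4W^4)$ and are included in the remainder. By the Woodbury identity, $I-Y^T(cI+N+YY^T)^{-1}Y=K_c^{-1}$. ∎

### 3.2. Number fields with many small primes

There is a quadratic field with an infinite unramified 2-tower in which the prime 2 splits completely. This follows from the Golod–Shafarevich theorem; see [18]. We use the following consequence.

**Fact.** *There is a constant $\rho\ge1$ such that, for every power of two $D\ge2$, some number field of degree $D$ has discriminant at most $\rho^D$ in absolute value, and 2 splits completely in it.*

Let $\mathcal O$ be the ring of integers of such a field. Then $2\mathcal O=\mathfrak p_1\cdots\mathfrak p_D$ with distinct primes of norm 2. They give ring homomorphisms $\pi_1,\dots,\pi_D$ from $\mathcal O$ to the 2-adic integers. The kernel of $\pi_l$ modulo $2^b$ is $\mathfrak p_l^b$, and together these maps identify $\mathcal O/2^b\mathcal O$ with $(\mathbb Z/2^b)^D$. We write $\pi=\pi_1$ and $\mathfrak p=\mathfrak p_1$.

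Let $\mathrm N$ denote the norm of an element or an ideal. Put $\|\alpha\|^2=\frac1D\sum_\sigma|\sigma\alpha|^2$, summing over the $D$ complex embeddings.

**Claim 2.** *Let $\mathfrak a$ be a nonzero ideal of $\mathcal O$.*

1. *Every class modulo $\mathfrak a$ contains an element with $\|\alpha\|\le\rho\,\mathrm N(\mathfrak a)^{1/D}$.*
2. *Let $\beta=\sum_{j=1}^M\pm\alpha_{j1}\cdots\alpha_{jk}$, where $\alpha_{ja}\in\mathcal O$ and $\|\alpha_{ja}\|\le R_a$. If $\beta\in\mathfrak a$ and $\mathrm N(\mathfrak a)^{1/D}>M^{k/2}R_1\cdots R_k$, then $\beta=0$.*

**Proof.** Part 1 is a known bound (compare [19]). View $\mathfrak a$ as a lattice with Euclidean length $\sqrt D\|\cdot\|$. Its dual is isometric to $(\mathfrak a\mathfrak d)^{-1}$, where $\mathfrak d$ is the different. By the arithmetic–geometric mean inequality, nonzero dual vectors have length at least $\sqrt D/(\rho\,\mathrm N(\mathfrak a)^{1/D})$. By Banaszczyk's theorem [20], the covering radius times the shortest dual length is at most $D/2$. This gives part 1 with a factor of 2 to spare.

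For part 2, Hölder's inequality and the subadditivity of $x^{2/k}$ give
$$\frac1D\sum_\sigma|\sigma\beta|^{2/k}\le M(R_1\cdots R_k)^{2/k}.$$
Hence $|\mathrm N\beta|^{1/D}\le M^{k/2}R_1\cdots R_k$. A nonzero element of $\mathfrak a$ has $|\mathrm N\beta|\ge\mathrm N(\mathfrak a)$. ∎

These objects can be found in time $2^{\operatorname{poly}(D)}$ for ideals of norm $2^{O(D)}$. Indeed, the covering radius bound for $\mathcal O$ gives $D$ linearly independent elements of length at most $\rho\sqrt D$. Some combination of them with coefficients in $\{0,\dots,D^2\}$ generates the field, and its minimal polynomial has $\operatorname{poly}(D)$ bits. We try all such polynomials, compute $\mathcal O$ and the factorization of 2 by standard methods [21], and find short representatives by enumeration. We only use $D=O(\log\log n)$, so the time is $n^{o(1)}$.

## 4. Our Approach

Both reductions pass through an intermediate object. Let $I_1,\dots,I_k$ be disjoint lists of $n$ items each. A *transversal* is a set with one item from each list. Give each item $i$ a vector $t_i\in\mathbb Z^d$ with entries at most $2^L$ in absolute value. We call
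$$F(Q)=\sum_{j=1}^d\prod_{i\in Q}t_{ij}\tag{1}$$
a *form of length $d$ with $L$-bit entries*. Its values on transversals are the entries of a tensor of rank at most $d$. For Boolean vectors, $k$-OV asks whether $F$ vanishes on some transversal.

There are two obstacles to making the PCA error compute $F$.

First, comparing an eigenvalue of $B_Q$ with a threshold involves only one $k\times k$ matrix of pairwise quantities, whereas (1) has many $k$-fold products. However, the matrices $K_c$ of Claim 1 differ from one eigenvalue to the next. By inverting a Cauchy matrix we can prescribe them separately, so that each principal component computes its own product.

Second, an algorithm may remove any $k$ columns, and we must force it to choose a transversal. One additional principal component does this.

## 5. The Hard Instances

**Theorem 2 (The Universality Theorem).** *Let $F$ be a form of length $d$ with $L$-bit entries, and put $r=2^kd+1$. In time $n\cdot\operatorname{poly}(d,L,\log n)$ one can construct an integer matrix with $m<2k(r+1)$ rows, at most $7kmn$ columns, and entries of $O(L+\log n+\operatorname{poly}(d))$ bits. The items index $kn$ of its columns, and its rank-$r$ error satisfies the following, for some $e_0$ and $\gamma>0$.*

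1. *Every transversal has $|e(Q)-e_0-\gamma F(Q)|\le\gamma/4$.*
2. *Every other set of $k$ columns has a larger error than every transversal.*

*In particular, every optimal outlier set is a transversal that minimizes $F$.*

We first construct a real matrix. Claim 3 expresses its errors through Claim 1. Claims 4–6 treat the three kinds of subsets, and the proof ends by rounding.

### 5.1. The construction

**Coordinates.** There are $r$ *upper* coordinates $c=0,\dots,r-1$. We identify those with $c\ge1$ with the pairs $(j,S)$, where $1\le j\le d$ and $S\subseteq\{1,\dots,k\}$.

The *lower* coordinates come in groups of $r+1$, and the members of each group have *depths* $l=1,\dots,r+1$. There is a *private group* for each $a=1,\dots,k$, and a *link group* for each $a=2,\dots,k$. Let $N$ be the diagonal matrix of depths.

**Parameters.** Let $H$ be the square matrix with rows $c\in\{0,\dots,r-1,\infty\}$ and columns $l=1,\dots,r+1$, given by
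$$H_{cl}=\frac1{c+l}\quad(c<r),\qquad H_{\infty l}=1 .$$
It is invertible. A dependence among its rows would give a nonzero rational function $a_\infty+\sum_ca_c/(c+x)$ with $r+1$ zeros and a numerator of degree at most $r$.

By Cramer's rule we can choose an integer $Z=2^{\operatorname{poly}(r)}$ with $\|H^{-1}v\|_\infty\le\sqrt Z$ whenever $\|v\|_\infty\le2(r+1)$. Put
$$\omega=5(r+1)Z,\qquad\theta=\frac1{k\omega n},\qquad\kappa_c=\theta^{-2}(H\mathbf 1)_c,\qquad W^2=k(r+1)\kappa_\infty .$$
Note that $\kappa_0\ge\theta^{-2}\ge8Z$ and $0<\kappa_c\le\kappa_\infty=(r+1)\theta^{-2}$. For a sufficiently small absolute constant $\eta_0>0$, put
$$\eta=\frac{\eta_0\,\theta^{k-1}2^{-kL}}{rW^6},\qquad\gamma=2\theta^{k-1}2^{-kL}\eta^2\le\eta^2 .$$

**Item columns.** Let $i\in I_a$, and write $s_{ij}=2^{-L}t_{ij}\in[-1,1]$. For $c=(j,S)$ set
$$w_{ic}=\begin{cases}s_{ij}&a\notin S,\\ \sqrt{1-s_{ij}^2}&a\in S,\end{cases}$$
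and set $w_{i0}=w_{i\infty}=0$. The column of item $i$ is $x_i=(\eta u_i,\,y_i)$, defined as follows. Square brackets denote indicators.

In the upper part, $u_{i0}$ is $\omega$ times the position of $i$ in its list. For $c=(j,S)$,
$$u_{ic}=\sqrt{\kappa_c}\,\big([a=1]\,w_{ic}+[a=k]\,[S=\emptyset]\big).$$
Thus $\|u_i\|^2\le(r+1)\kappa_\infty$ and $\eta\|u_i\|\le1$. Every set $Q$ of at most $k$ items satisfies
$$\sum_{i\in Q}u_{i0}^2/\kappa_0\le1.\tag{2}$$

For the lower part, define $b_i,q_i\in\mathbb R^{r+1}$ by
$$(Hb_i)_c=-2[a>1]\,(H\mathbf 1)_c\,w_{ic}\qquad\text{for all }c,\tag{3}$$
$$1+(Hq_i)_c=\kappa_c\big(1+[a>1]\,\theta^2w_{ic}^2\big)\qquad\text{for }c<r,\tag{4}$$
$$(Hq_i)_\infty=\kappa_\infty-\eta^2\|u_i\|^2+\eta^2u_{i0}^2/\kappa_0 .\tag{5}$$
The entries of $Hb_i$ and of $H(q_i-\theta^{-2}\mathbf 1)$ are at most $2(r+1)$ in absolute value. Hence $b_{il}^2\le Z$ and $|q_{il}-\theta^{-2}|\le Z$.

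At depth $l$, the vector $y_i$ has the entries

- $b_{il}$ in link group $a$, if $a>1$;
- $1/(2\theta)$ in link group $a+1$, if $a<k$;
- $\big(q_{il}-b_{il}^2-[a<k]/(4\theta^2)\big)^{1/2}$ in private group $a$.

All its other entries are zero. The radicand is at least $\frac34\theta^{-2}-2Z\ge1$, and it varies by at most $4Z$ within a list. Two items of the same list therefore satisfy
$$\|y_i-y_{i'}\|^2\le(r+1)(4Z+4Z^2)\le8(r+1)Z^2 .\tag{6}$$
The squares of the entries of depth $l$ sum to $q_{il}$. So (5) gives $\|y_i\|^2\le\kappa_\infty$ and
$$\|x_i\|^2=\kappa_\infty+\eta^2u_{i0}^2/\kappa_0\le\kappa_\infty+1.\tag{7}$$

**Padding columns.** Put $\Lambda=r+2+kn(\kappa_\infty+1)$ and, with $T$ as in Claim 1,
$$B=\Lambda I+\big(T\oplus(-N)\big).$$
By (7), the matrix $B-\sum_ix_ix_i^T$, summed over all items, has its eigenvalues in $[1,3kn\kappa_\infty]$. Take $6kn$ copies of each column of its symmetric square root, scaled by $(6kn)^{-1/2}$. These padding columns have squared norm at most $\kappa_\infty/2$. Together with the item columns they form a matrix $X$ with $XX^T=B$.

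### 5.2. The errors

Put $e_1=e(\emptyset)-k\kappa_\infty$. For a set $Q$ of $k$ items, let $U$ and $Y$ have the columns $u_i$ and $y_i$, $i\in Q$. With $\Phi_c$ as in Claim 1, define
$$\Psi(Q)=\sum_{c=0}^{r-1}\Phi_c-\sum_{i\in Q}u_{i0}^2/\kappa_0 .$$

**Claim 3.** *Every set $Q$ of $k$ items has $|e(Q)-e_1-\eta^2\Psi(Q)|\le\gamma/8$.*

**Proof.** Both $U$ and $Y$ have norm at most $W$. By Claim 1, applied to $B_Q-\Lambda I$, removing $Q$ lowers the sum of the $r$ largest eigenvalues by $\eta^2\sum_c\Phi_c+O(r\eta^3W^6)$. It lowers the trace by $\sum_{i\in Q}\|x_i\|^2$, which is given by (7). The remainder is $O(\eta_0\gamma)$. ∎

**Claim 4.** *There is a number $\psi_0$ such that every transversal has*
$$\Psi(Q)=\psi_0+2\theta^{k-1}2^{-kL}F(Q)\le2r .$$

**Proof.** Order $Q$ by lists, fix $c$, and let $w_a$ be the value $w_{ic}$ of the item from $I_a$. Let $E$ be the $k\times k$ matrix with $E_{a,a-1}=w_a$ for $a\ge2$ and zeros elsewhere.

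The items from lists $a-1$ and $a$ share only link group $a$ among the lower coordinates. By (3), the corresponding entry of $K_c$ is $-\kappa_c\theta w_a$. Items from nonadjacent lists share no lower coordinates. The diagonal of $K_c$ is given by (4). Hence
$$K_c=\kappa_c(I-\theta E)(I-\theta E)^T .$$

For $c=0$ this is $\kappa_0I$, so $\Phi_0$ cancels the last sum in $\Psi$. For $c=(j,S)$, forward substitution gives
$$\Phi_c=\kappa_c^{-1}\|(I-\theta E)^{-1}u^{(c)}\|^2=\sum_{a=1}^{k-1}\big(\theta^{a-1}w_1\cdots w_a\big)^2+\big(\theta^{k-1}w_1\cdots w_k+[S=\emptyset]\big)^2 .$$
The two possible values of each $w_a^2$ add up to 1, so $\sum_S(w_1\cdots w_a)^2=2^{k-a}$. Therefore
$$\sum_S\Phi_{(j,S)}=1+\sum_{a=1}^k2^{k-a}\theta^{2a-2}+2\theta^{k-1}\prod_{i\in Q}s_{ij}.$$
Summing over $j$ proves the identity. The total is at most $d(2^k+3)\le2r$. ∎

**Claim 5.** *A set of $k$ items that is not a transversal has $e(Q)\ge e_1+(2r+1)\eta^2$.*

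**Proof.** The set contains two items $i,i'$ of one list. Let $v\in\mathbb R^k$ be $1$ at $i$, $-1$ at $i'$, and zero elsewhere. Then $|v^Tu^{(0)}|\ge\omega$, and (6) gives
$$v^TK_0v\le2+\|y_i-y_{i'}\|^2\le9(r+1)Z^2.$$
By the Cauchy–Schwarz inequality,
$$\Phi_0\ge\frac{(v^Tu^{(0)})^2}{v^TK_0v}\ge\frac{25(r+1)}9\ge2r+3 .$$
The other $\Phi_c$ are nonnegative, so (2) gives $\Psi(Q)\ge2r+2$. Now apply Claim 3. ∎

**Claim 6.** *A set of $k$ columns that includes a padding column has $e(Q)\ge e_1+(2r+1)\eta^2$.*

**Proof.** Using the best subspace of $X_P$ for all of $X$ shows that
$$e(Q)\ge e(\emptyset)-\sum_{i\in Q}\|x_i\|^2 .\tag{8}$$
By (2) and (7), the sum is at most $(k-\frac12)\kappa_\infty+\eta^2$. The claim follows from $\kappa_\infty/2\ge2r+2$ and $\eta\le1$. ∎

**Proof of the Universality Theorem.** Take $e_0=e_1+\eta^2\psi_0$. By Claims 3 and 4, part 1 holds for the real matrix with $\gamma/8$ in place of $\gamma/4$. By Claims 5 and 6, part 2 holds with a margin of at least $\eta^2-\gamma/8\ge7\gamma/8$.

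The quantity $\sqrt{e(Q)}$ is the distance from $X_P$ to a fixed set, so it is 1-Lipschitz in the Frobenius norm. Both $\log\|X\|_F$ and $\log(1/\gamma)$ are $O(L+\log n+\operatorname{poly}(d))$. Computing the entries to a number of bits of that order therefore changes every error by at most $\gamma/8$, which preserves both parts. Finally, clear the common denominator, and rescale $e_0$ and $\gamma$. The computation needs two linear systems and some square roots per item, and one $m\times m$ matrix square root. ∎

### 5.3. Consequences

The first consequence applies in growing dimension and uses no number theory.

**Corollary 1.** *Suppose that, for some $k\ge2$ and $0<\delta<1$, the optimal $k$ outliers of every integer matrix with $L$-bit entries can be found, for every rank, in time $n^{k-\delta}\operatorname{poly}(m,L)$. Then $k$-OV in dimension $d$ can be solved in time $n^{k-\delta}\operatorname{poly}(d,\log n)$.*

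**Proof.** Apply Theorem 2 to the Boolean form (1), and test whether $F$ vanishes on the returned set. ∎

**Corollary 2.** *For the matrices of Theorem 2, the optimal A\* algorithm of [1] evaluates every set of $k$ columns.*

**Proof.** At a node with $k'<k$ removed columns, the heuristic of [1] is the error of rank $r+k-k'$. For the real matrix, this is at most the rank $r+1$ error of $X$, which equals $e(\emptyset)-(\Lambda-1)$. By (7) and (8), the optimum exceeds this value by at least $r+1$, a gap that survives the rounding. So every node with fewer than $k$ columns is expanded before a goal node is selected. ∎

Finally, every integer function on transversals is a form of length $n^k$. So, with no limit on the dimension, every strict ranking of the transversals is their ranking by PCA error for some matrix.

## 6. The Equivalence

We now connect forms of constant length with $k$-OV in logarithmic dimension. Size parameters are assumed to be sufficiently large in terms of the constants.

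### 6.1. From Boolean vectors to forms

**Claim 7.** *Fix $C$ and $\epsilon>0$. An instance of $k$-OV in dimension at most $C\log n$ reduces, in time $n^{1+\epsilon+o(1)}$, to minimizing at most $n^\epsilon$ forms of constant length with $O(\log n)$-bit entries.*

**Proof.** Let $\ell$ be a large constant, and let $D$ be a power of two with $\log\log n\le D<2\log\log n$. Pad the vectors with zeros and cut them into $G=\lceil C\log n/(\ell D)\rceil$ segments. Each segment consists of $\ell$ pieces of length $D$.

First consider one segment. Choose $f$ with $\ell<2^f\le2\ell$. By Claim 2, each $z\in\{0,1\}^D$ has an element $\alpha_z\in\mathcal O$ with
$$\pi_l(\alpha_z)\equiv z_l\pmod{2^f}\ \text{ for all }l,\qquad\|\alpha_z\|\le2\rho\ell .$$
If $z_{aj}$ is piece $j$ of the vector chosen from list $a$, put $\beta=\sum_{j=1}^\ell\prod_a\alpha_{z_{aj}}$. The residue of $\pi_l(\beta)$ modulo $2^f$ counts the indices $j$ for which all $k$ pieces have a 1 in position $l$. So $\beta$ determines whether the $k$ segments are orthogonal.

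Let $b=O(\log\ell)$ be the least integer with $2^b>(2\ell)^{k/2}(2\rho\ell)^k$. By Claim 2, distinct values of $\beta$ are distinct modulo $\mathfrak p^{bD}$. Let $\varphi(z)\in[0,2^{bD})$ be the residue of $\pi(\alpha_z)$ modulo $2^{bD}$. The integer
$$\sum_{j=1}^\ell\prod_a\varphi(z_{aj})\tag{9}$$
is congruent to $\pi(\beta)$, so it also determines orthogonality. It is less than $R=\ell2^{kbD}$, and $\log^2n\le R\le(\log n)^{O(1)}$. We tabulate the values of (9) that come from orthogonal segments.

Now choose distinct primes $p_1,\dots,p_G$ in $(R,2R]$, and let $\Pi$ be their product. Define $t_{ij}\in[0,\Pi)$ to be congruent, modulo each $p_g$, to $\varphi$ of piece $j$ of segment $g$ of item $i$. This gives a form $F$ of length $\ell$ whose residue modulo $p_g$ is the value (9) for segment $g$.

Call an integer $v\in[0,\ell\Pi^k)$ *accepted* if all its residues are in the table. A transversal is orthogonal exactly when $F(Q)$ is accepted. Moreover,
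$$\log(\ell\Pi^k)=O\big((C\log n/\ell+D)\log\ell\big)\le\epsilon\log n$$
for large $\ell$. For each accepted $v$, minimize $(F-v)^2$, a form of length at most $(\ell+1)^2$, and test whether the minimum is zero. ∎

### 6.2. From forms to Boolean vectors

Consider a test on $k$-tuples of items. A *$(g,h)$-cover* writes it as a disjunction of at most $2^g$ orthogonality tests of dimension at most $h$. In each of these tests, the $a$th Boolean vector must depend only on the $a$th item. We use three rules.

- Under conjunction, the parameters $g$ add, and so do the parameters $h$: concatenate the vectors.
- A disjunction of $2^{g'}$ tests with $(g,h)$-covers has a $(g+g',h)$-cover.
- A test that depends on $O(1)$ bits computed from each item has a $(0,O(1))$-cover. Use one coordinate for each rejected bit pattern, and give an item a 1 there if its bits agree with that pattern.

Claim 8 covers zero tests, but its construction is slow. Claim 9 removes this defect and handles signs.

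**Claim 8.** *Fix $d$ and $\epsilon>0$. For forms of length $d$ with $u$-bit entries, the test $F=0$ has an $(\epsilon u,O(u))$-cover, which can be tabulated in time $2^{\operatorname{poly}(u)}$.*

**Proof.** Let $s$ be a large constant, and let $D$ be the least power of two with $sD\ge(k+1)u$. Since $|F|\le d2^{ku}<2^{sD}$, it suffices to test whether $F\equiv0\pmod{2^{sD}}$.

Every 2-adic integer $x$ has an expansion
$$x\equiv\sum_{\nu=0}^{s-1}2^{\nu D}\pi(\alpha_\nu)\pmod{2^{sD}},\qquad\|\alpha_\nu\|\le2\rho .$$
To obtain it, choose $\alpha_0$ by Claim 2 for the ideal $\mathfrak p^D$, and continue with $(x-\pi(\alpha_0))/2^D$.

Expand the entries of the first $k-1$ items in this way and multiply out. Each term contains a power of two times an entry of the last item. Replace that integer by a representative modulo $\mathfrak p^{sD}$ with $\|\alpha\|\le\rho2^s$. Then $F\equiv\pi(\beta)\pmod{2^{sD}}$, where
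$$\beta=\sum_{j=1}^M\alpha_{j1}\cdots\alpha_{jk},\qquad M=ds^{k-1},$$
and $\alpha_{ja}$ depends only on the $a$th item. Thus $F=0$ if and only if $\beta\in\mathfrak p^{sD}$.

Let $b=O(\log s)$ be the least integer with $2^b>(2M)^{k/2}(2\rho)^k$. By Claim 2, distinct values of $\beta$ are distinct modulo any ideal of norm $2^{(s+b)D}$. We use this for two ideals.

The ideal $\mathfrak p^{(s+b)D}$ shows that at most $2^{bD}$ values of $\beta$ lie in $\mathfrak p^{sD}$. We list them by trying all $2^{O(u)}$ inputs. For large $s$ we have $bD=O(u\log s/s)\le\epsilon u$.

The ideal $2^{s+b}\mathcal O$ shows that $\beta$ equals a listed value $\beta'$ if and only if
$$\pi_l(\beta)\equiv\pi_l(\beta')\pmod{2^{s+b}},\qquad l=1,\dots,D .$$
Each of these congruences depends on only $M(s+b)=O(1)$ bits from each item. The three rules give the cover. ∎

**Claim 9.** *Fix $d$ and $0<\epsilon<1$. For forms of length $d$ with $L$-bit entries, the tests $F=0$ and $F>0$ have $(\epsilon L,O(L))$-covers. Each Boolean vector in them is computable in time $2^{o(L)}$.*

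**Proof.** It suffices to obtain a first parameter $O(\epsilon L)$ with an implied constant depending only on $k$.

Write each entry of the first $k-1$ items with $s$ signed digits in base $2^{\lceil(L+1)/s\rceil}$, where $s>k/\epsilon$ is a constant. Multiplying out gives
$$F=\sum_{j=1}^My_jz_j,\qquad\sum_j|y_j|\le R:=2^{\lfloor\epsilon L\rfloor}.\tag{10}$$
Here $M$ is constant, $y_j$ is a product of one digit from each of the first $k-1$ items, and $z_j$ is an integer of at most $kL+O(1)$ bits determined by the last item.

*The zero test.* Put $u=\lceil2\log L\rceil$. Choose $O(L/u)$ primes in $(2^{u-1},2^u]$ whose product exceeds $d2^{kL}$. Then $F=0$ if and only if each of them divides $F$.

For one such prime $p$, reduce the entries modulo $p$ and apply (10) with $u$ in place of $L$. Then $p$ divides $F$ if and only if
$$\sum_jy_j\,(z_j\bmod p)-vp=0\quad\text{for some integer }|v|\le2^{\epsilon u}.$$
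For each $v$ this is a zero test for a form of constant length with $2u$-bit entries. Claim 8 gives an $(O(\epsilon u),O(u))$-cover for divisibility by $p$. The conjunction over the primes has an $(O(\epsilon L),O(L))$-cover. The tables take time $2^{\operatorname{poly}(\log L)}=2^{o(L)}$.

*The sign test.* Return to (10) for $F$ itself, and put $F_\nu=\sum_jy_j\lfloor z_j/2^\nu\rfloor$. Then $|F_\nu-F/2^\nu|\le R$. We have $F>0$ if and only if
$$1\le F\le4R,\qquad\text{or}\qquad R<F_\nu\le5R\ \text{ for some }0\le\nu\le(k+1)L .$$
Indeed, $F_\nu>R$ implies $F>0$. Conversely, if $F>4R$, choose $\nu$ with $2R<F/2^\nu\le4R$. The displayed condition is a disjunction of $O(LR)$ zero tests for forms of constant length with $(k+1)L$-bit entries, and these have just been covered. ∎

### 6.3. Proof of the Equivalence Theorem

We first show $\alpha_{\rm OV}(k)\le\alpha_{\rm PCA}(k)$. Fix $C$ and $\epsilon>0$. Apply Claim 7, and then apply Theorem 2 to each resulting form. This produces at most $n^\epsilon$ PCA instances, each with a constant number of rows, $O(n)$ columns and $O(\log n)$-bit entries. So $k$-OV in dimension $C\log n$ has exponent at most $\alpha_{\rm PCA}(k)+\epsilon$. Both $C$ and $\epsilon$ were arbitrary.

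For the reverse inequality, fix $m$, $r$, $C$ and $\epsilon>0$, and compute $B=XX^T$. We may assume $X\ne0$ and $r\le m$. For $Q=\{i_1,\dots,i_k\}$, the condition $e(Q)\le\tau$ says that some $m\times r$ matrix $V$ satisfies
$$V^TV=I,\qquad\operatorname{trace}B_Q-\operatorname{trace}V^TB_QV\le\tau .$$
By the Tarski–Seidenberg theorem [22], this is equivalent to a fixed disjunction of conjunctions of polynomial equations and strict inequalities. The polynomials have integer coefficients, and their variables are $\tau$ and the entries of $B,x_{i_1},\dots,x_{i_k}$. We add the conditions $i_{a+1}-i_a>0$, which make the indices distinct.

Let $\tau$ be a rational number of $O(\log n)$ bits. Substitute $B$ and $\tau$, and clear denominators. Each monomial is now a product of $k$ integers of $O(\log n)$ bits, with the $a$th depending only on $i_a$. Each polynomial is therefore a form of constant length on $k$ copies of the column list.

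By Claim 9 and the three rules, the whole condition has an $(\epsilon\log n,C'\log n)$-cover for some constant $C'$. So $n^\epsilon$ instances of $k$-OV, each built in time $n^{1+o(1)}$, decide whether some $Q$ has $e(Q)\le\tau$. Repeatedly halving the lists of a positive instance finds such a $Q$.

It remains to choose $\tau$. Each $e(Q)$ is a sum of eigenvalues of the positive semidefinite integer matrix $B_Q$. It is thus an algebraic integer of degree at most $m!$, with all conjugates in $[0,\operatorname{trace}B]$. A nonzero difference of two errors has norm at least 1 in absolute value. Its own absolute value is therefore at least
$$\Delta=(\operatorname{trace}B)^{-(m!)^2}\ge n^{-O(1)}.$$
If $e^*$ is the optimal error, a binary search with $O(\log n)$ steps finds $\tau$ with $e^*\le\tau<e^*+\Delta$. Every $Q$ with $e(Q)\le\tau$ is then optimal. The exponent of this algorithm is at most $\alpha_{\rm OV}(k)+\epsilon$, which completes the proof. ∎

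## 7. Concluding Remarks

For fixed $k$ and integer data of logarithmic bit length, a polynomial saving over exhaustive search that is valid for all fixed dimensions exists for exact robust PCA precisely when one exists for $k$-OV in all logarithmic dimensions. The best possible savings are equal. The A\* algorithm of [1] has no such worst-case saving, by Corollary 2.

The results concern exact solutions. In the hard instances of fixed dimension, the best and second best errors may differ by only an inverse polynomial fraction. This is consistent with fast approximation algorithms and with the experiments in [1]. The dimension and the rank of these instances grow as the loss in the exponent shrinks. Theorem 1 therefore does not determine the exponent for a particular small rank, such as $r=1$.

## References

1. S. Shah, B. He, C. Maung and H. Schweitzer, Computing robust principal components by A\* search, *Int. J. Artif. Intell. Tools* 27 (2018), 1860013.
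2. J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783.
3. N. Fischer, The hyperclique hypothesis is false, arXiv:2611.03880.
4. T. M. Chan, R. Itakura, Z. Ma and Y. Yu, The 3-uniform hyperclique hypothesis is false, arXiv:2611.06813.
5. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations, arXiv:2612.27091.
6. K. Simonov, F. V. Fomin, P. A. Golovach and F. Panolan, Refined complexity of PCA with outliers, *ICML* (2019).
7. A. Bhaskara and S. Kumar, Low rank approximation in the presence of outliers, *APPROX/RANDOM* (2018).
8. A. Deshpande and R. Pratap, Subspace approximation with outliers, arXiv:2006.16573.
9. Y. Dahiya, F. V. Fomin, F. Panolan and K. Simonov, Fixed-parameter and approximation algorithms for PCA with outliers, *ICML* (2021).
10. M. Hardt and A. Moitra, Algorithms and hardness for robust subspace recovery, *COLT* (2013).
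11. A. Gupte and V. Vaikuntanathan, The fine-grained hardness of sparse linear regression, arXiv:2106.03131.
12. R. Williams, On the difference between closest, furthest, and orthogonal pairs, *SODA* (2018).
13. L. Chen, On the hardness of approximate and exact (bichromatic) maximum inner product, *Theory Comput.* 16 (2020).
14. B. Saha, Y. Xu and C. Ye, Furthest pair requires quadratic time in superconstant dimension under SETH, arXiv:2606.25887.
15. L. Chen and R. Williams, An equivalence class for orthogonal vectors, *SODA* (2019).
16. G. H. Golub, Some modified matrix eigenvalue problems, *SIAM Review* 15 (1973).
17. T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966).
18. M. A. Tsfasman and S. G. Vlăduţ, Infinite global fields and the generalized Brauer–Siegel theorem, *Moscow Math. J.* 2 (2002).
19. E. Bayer-Fluckiger, Upper bounds for Euclidean minima of algebraic number fields, *J. Number Theory* 121 (2006).
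20. W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* 296 (1993).
21. H. W. Lenstra, Jr., Algorithms in algebraic number theory, *Bull. Amer. Math. Soc.* 26 (1992).
22. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry* (Springer, 2006).
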